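# Exact Convex Quadratic Programming in Õ(Nτ^{ω−1}L) Expected Bit Operations, Given a Tree Decomposition of Width τ

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapoor and Vaidya solve a convex quadratic program with $N$ variables and constraints in $\tilde O(N^{3.67}L)$ operations on $O(L)$-bit numbers. Part 1 gives a randomized exact algorithm whose cost follows the structure of the program. Given a tree decomposition of width $\tau$ for the matrix of the optimality conditions, it uses $\tilde O(N\tau^{\omega-1}L)$ expected bit operations, where $\omega$ is an exponent of matrix multiplication. Every program has such a decomposition with $\tau\le N$. The best earlier bound we know in terms of $\tau$ is $\tilde O(N\tau^{(\omega+1)/2})$ arithmetic operations per bit of accuracy, even for linear programs. Part 2 solves the minimum cost flow problem with $s$ commodities and $e$ edges exactly, in $\tilde O(s^\omega\tau^{\omega-1}eL)$ expected bit operations, given a decomposition of the network of width $\tau$.

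## 1. Convex Quadratic Programming

### 1.1. Introduction

The problem of this part is

$$\min\ \tfrac12x^TBx+p^Tx\qquad\text{s.t. } Ax\le b,\ x\ge0,$$

where the data are integers, $A$ is $m\times n$, and $B$ is symmetric positive semi-definite. Put $N=n+m\ge 2$ and

$$M=\begin{bmatrix}B&A^T\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}p\\b\end{bmatrix},\qquad L=\log(2+d_{\max})+\log(2+\|q\|_\infty)+\log N,$$

where $d_{\max}$ is the largest absolute value of a minor of $M$. Up to a constant factor this is the parameter $L$ of Kapoor and Vaidya [16]. The *graph* of the program has vertices $1,\dots,N$ and an edge $ij$ whenever $i\ne j$ and $M_{ij}\ne0$.

Matrices are given by their nonzero entries. We count bit operations on a random access machine, and $\tilde O$ hides powers of $\log(NL)$. Fix $2<\omega\le3$ such that two $f\times f$ matrices of $\ell$-bit integers can be multiplied in $\tilde O(f^\omega\ell)$ bit operations. One may take $\omega=2.372$ [2].

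The algorithm of [16] performs $O(N^{3.67}(\log L)(\log N)L)$ operations on $O(L)$-bit numbers. Path following reduced the count to $O(N^3L)$ [17]. Later methods for linear and more general convex programs approached the cost of one matrix multiplication per bit of accuracy [7, 18]. Jiang, Kyng and Zöcklein [15] reached that cost for linear programs for every value of the exponent. These bounds count arithmetic operations, and the bit complexity bounds of [12] carry a further factor for the word length. Linear programming is now strongly polynomial, but the exponent in [19] is 50.

For programs of treewidth $\tau$ a polynomial gap to linear algebra has remained. Block elimination costs $O(N\tau^{\omega-1})$ operations. Dong, Lee and Ye [11] solve linear programs in $\tilde O(N\tau^2)$ operations per bit of accuracy. Gu and Song [13] lowered this to $\tilde O(N\tau^{(\omega+1)/2})$, and Gu, Song and Zhang [14] obtained that bound for quadratic programs. (These papers make each column, or each row, of $A$ a clique. The treewidth of our graph is at most a constant times theirs.) For linear programs with separators of size $N^\alpha$, the bound of [10] is $\tilde O(N+N^{1/2+2\alpha})$ operations per bit.

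We state our result for nested dissections [20]. A *dissection* is a rooted tree with $h=O(\log N)$ levels and at most two children per node, with a partition of the vertices into sets $S_\nu$, one for each node. Every edge must lie within one set or join the sets of a node and one of its ancestors. Let $I_\nu$, assumed nonempty, be the union of the sets in the subtree of $\nu$. Let $\partial_\nu$ be the set of neighbours of $I_\nu$ outside $I_\nu$. Put

$$f_\nu=1+|S_\nu|+|\partial_\nu|,\qquad F=\max_\nu f_\nu,\qquad W=F\sum_\nu f_\nu^{\,\omega-1}.$$

Note that $NF\le W$ and $\sum_\nu f_\nu^\omega\le W$.

**Theorem 1.** Given a convex quadratic program and a dissection of its graph, a randomized algorithm finds an exact optimum, or determines that the program is infeasible or that it is unbounded, in $\tilde O(WL)$ expected bit operations. The answer is always correct, and $L$ need not be known.

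**Corollary.** The expected number of bit operations is

1. $\tilde O(N\tau^{\omega-1}L)$, if a tree decomposition of the graph with width $\tau\ge1$ and $O(N)$ bags is given;
2. $\tilde O((N^{1+\alpha}+N^{\alpha\omega})L)$, for fixed $\frac12\le\alpha<1$, if every $k$-vertex subgraph has a $\frac23$-balanced separator of size $O(k^\alpha)$ that can be found in time $\tilde O(k)$.

The Appendix constructs the required dissections. Part 1 of the Corollary applies to every program, since a single bag may be used. It lowers the exponent of $\tau$ from $1.686$ to $1.372$, which is that of elimination, and it includes the cost of long arithmetic. Part 2 improves the exponent of [10] for $\alpha>\frac12$. For example, at $\alpha=\frac23$ it gives $N^{5/3}$ in place of $N^{11/6}$.

The closest earlier method is that of [15]. From it we take long steps, their description by a contraction matrix, and the use of mirror descent to make a step. That descent takes $\tilde O(N^2)$ coordinate steps, which is too many here. Section 1.4 gives a different iteration, in which the vector multiplied by the matrix undergoes only $\tilde O(N)$ coordinate changes. Section 1.6 makes each change cost $\tilde O(F)$, using sketches over dyadic time intervals as in [4, 11].

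The matrix is kept in hierarchically semiseparable form [6, 22]. Section 1.5 shows how to keep the factors of this form bounded, so that they can be truncated. This permits a recursion on precision modelled on the fast gcd algorithms of Lehmer, Knuth and Schönhage [24]. Sections 1.7 and 1.8 treat exact termination and rounding errors.

### 1.2. Convergence via local problems

From now on $x\in R^N$ contains both the variables and the multipliers. The optimality conditions are

$$y=Mx+q,\qquad x,y\ge0,\qquad x^Ty=0.\tag{1}$$

A pair satisfying the first two conditions is *feasible*, and $x^Ty$ is its *gap*. The matrix $M$ is *monotone*: $d^TMd\ge0$ for all $d$. Unmarked norms are Euclidean or spectral, and $\mathbf 1$ is the all-ones vector.

We describe the problem from the current point, scaled so that $x=y=w$. A *frame* is a pair $(C,w)$ with $\|C\|\le1$, $w\ge\mathbf 1$ and $\|w\|^2\le2N$. For $u\in R^N$ put

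$$x(u)=w+u+Cu,\qquad y(u)=w+u-Cu,\qquad g(u)=x(u)^Ty(u).$$

Then $g$ is convex, and

$$g(u)=\|w+u\|^2-\|Cu\|^2\ \ge\ 2w^T(w+u)-2N.\tag{2}$$

For $k\ge0$, call $u$ *$k$-good* if $x(u)$ and $y(u)$ are positive, $x_i(u)y_i(u)\ge4^{-k}$ for all $i$, and $g(u)\le2N4^{-k}$. The *local problem* is to find a 1-good vector.

**Lemma 1.** If $u$ is $k$-good, $x=x(u)$ and $y=y(u)$, then $\|u\|\le3N$, $x_i+y_i\le4N$, and $x_i,y_i\ge4^{-k}/(4N)$.

**Proof.** By (2), $\|x+y\|_1\le w^T(x+y)\le g(u)+2N\le4N$. Now use $u=(x+y)/2-w$ and $x_iy_i\ge4^{-k}$. ∎

A $k$-good vector $u$ defines a new frame. With $x,y$ as above, let

$$w'_i=2^k\sqrt{x_iy_i},\quad D=\mathrm{diag}(w_i'/x_i),\quad E=\mathrm{diag}(w_i'/y_i),\quad P=\tfrac12(D+E),\quad\Theta=\mathrm{diag}\Big(\frac{y_i-x_i}{y_i+x_i}\Big),$$

$$\mathcal M(X)=\Theta+P(I-\Theta^2)\,X(I+\Theta X)^{-1}P^{-1},\qquad C'=\mathcal M(C).\tag{3}$$

When $X$ is indexed by a subset of the coordinates, diagonal matrices are restricted to that subset.

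**Lemma 2.**

(a) If $\|X\|\le1$, then $\|(I+\Theta X)^{-1}\|\le8N^24^k$ and $\|\mathcal M(X)\|\le1$. In particular $(C',w')$ is a frame.

(b) Let $x'(\cdot),y'(\cdot)$ be the maps of the new frame, and put

$$\Psi(u')=\tfrac12\big(D^{-1}x'(u')+E^{-1}y'(u')\big)-w.$$

Then $\Psi$ is an affine bijection whose inverse has Lipschitz constant at most $8N4^k$. It sends $l$-good vectors of the new frame to $(k+l)$-good vectors of the old one.

**Proof.** Lemma 1 gives $1-\|\Theta\|\ge4^{-k}/(8N^2)$, which proves the first bound. Put $G=P(I+\Theta X)$ and $H=P(\Theta+X)$. Then

$$\mathcal M(X)=HG^{-1},\qquad G+H=D(I+X),\qquad G-H=E(I-X).$$

Since $DE=4^kI$, we get $\|Gd\|^2-\|Hd\|^2=4^k(\|d\|^2-\|Xd\|^2)\ge0$. This proves (a).

For (b) take $X=C$. Then $x'(Gd)=Dx(u+d)$ and $y'(Gd)=Ey(u+d)$. Hence $\Psi(Gd)=u+d$, and corresponding products $x_iy_i$ differ by the factor $4^k$. Finally $D_{ii}=4^ky_i/w_i'\le4N4^k$, and likewise for $E$, so $\|G\|\le8N4^k$. ∎

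### 1.3. Algorithm

The matrix $C$ is dense in general and is never written out. A *nested form* assigns three *generators* $K_\nu,U_\nu,V_\nu$ to each node. They define matrices $X_\nu,\mathcal U_\nu,\mathcal V_\nu$ from the leaves upward. If the children of $\nu$ are called 1 and 2, put

$$\hat X_\nu=X_1\oplus X_2\oplus0,\qquad\hat{\mathcal U}_\nu=\mathcal U_1\oplus\mathcal U_2\oplus I,\qquad\hat{\mathcal V}_\nu=\mathcal V_1\oplus\mathcal V_2\oplus I.$$

The last blocks are indexed by $S_\nu$, and missing children are omitted. Then

$$X_\nu=\hat X_\nu+\hat{\mathcal U}_\nu K_\nu\hat{\mathcal V}_\nu,\qquad\mathcal U_\nu=\hat{\mathcal U}_\nu U_\nu,\qquad\mathcal V_\nu=V_\nu\hat{\mathcal V}_\nu.\tag{4}$$

Here $X_\nu$ is indexed by $I_\nu\times I_\nu$, $U_\nu$ has $|\partial_\nu|$ columns, and $V_\nu$ has $|\partial_\nu|$ rows. Since $\partial_1,\partial_2\subseteq S_\nu\cup\partial_\nu$, the generators have dimensions at most $3f_\nu$.

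The form represents the matrix $X$ at the root. One upward and one downward pass multiply $X$ by a vector in $O(\sum f_\nu^2)$ scalar operations.

The form is *balanced* if every generator has norm at most 6 and every $X_\nu$ has norm at most 1. Since $h=O(\log N)$, changing the entries of the generators of a balanced form by $\epsilon\le N^{-c}$, for a suitable constant $c$, changes $X$ by at most $N^{O(1)}\epsilon$.

An array is known *to $\ell$ bits* if each entry is approximated within $2^{-\ell}$ by a multiple of $2^{-\ell}$. A frame is known to $\ell$ bits if $w$ and the generators of some balanced form of $C$ are. Goodness always refers to the exact frame.

Let $\beta$ be an even integer of size $(\log N)^{O(1)}$, large enough for the estimates below. In the following procedure $k$ is a power of two and the frame is known to $\beta k$ bits.

> **Procedure ADVANCE**$(k)$
>
> If $k=1$, solve the local problem by Lemma 8 and return the result. Otherwise let $k'=k/2$.
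>
> 1. Round the frame to $\beta k'$ bits and call ADVANCE$(k')$, obtaining $u$.
> 2. From the unrounded input, compute the new frame defined by $u$, and $D^{-1},E^{-1}$, to $\frac32\beta k'$ bits.
> 3. Round the new frame to $\beta k'$ bits and call ADVANCE$(k')$, obtaining $u'$.
> 4. Evaluate $\Psi(u')$ from the data of step 2, round it to $\beta k$ bits, and return it.

**Lemma 3.** With probability at least $31/32$, ADVANCE$(k)$ takes $\tilde O(Wk)$ bit operations, and every vector within $2^{-\beta k}$ of its output in the maximum norm is $k$-good.

**Proof.** Run each of the $k$ local problems with failure probability $1/(32k)$, and suppose that none fails. Lemma 8 is the case $k=1$.

For $k>1$, the vector $u$ is $k'$-good by induction. Step 2 forms $x(u)$, $y(u)$ and the diagonal matrices in (3), and then applies Lemma 7. By Lemmas 1 and 2, the hypotheses of Lemma 7 hold with $\kappa=(N4^{k'})^{O(1)}$. By Lemmas 7 and 10 the step loses $k'(\log N)^{O(1)}$ bits, a number independent of $\beta$. We choose $\beta$ so that the loss is at most $\beta k'/2$.

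By induction $u'$ is $k'$-good, so $\|u'\|\le3N$. Step 4 therefore has error $N^{O(1)}2^{-3\beta k'/2}$. By Lemma 2(b), any vector within $2^{-\beta k}$ of the output equals $\Psi(u'')$ for some $u''$ with

$$\|u''-u'\|_\infty\le N^{O(1)}4^{k'}2^{-3\beta k'/2}\le2^{-\beta k'}.$$

By induction $u''$ is $k'$-good, so $\Psi(u'')$ is $k$-good.

Apart from its two recursive calls, the procedure costs $\tilde O(Wk)$. Summing over the $1+\log_2k$ levels gives the time bound. ∎

### 1.4. Solving the local problem

Functions of vectors act coordinatewise. Put

$$a=\tfrac9{16},\quad\lambda=512\lceil\log_2N\rceil,\quad R=2\lambda N,\quad\eta=\frac1{16R},\quad T=\frac\lambda\eta,\quad\xi=\frac1{500R},\quad\theta=\frac1{4(1+\lceil\log_2T\rceil)}.$$

Thus $T=\tilde O(N)$. Progress is measured by $\Phi(t)=a\sum_i\cosh t_i$.

The iteration keeps a vector $t^j$ and a delayed copy $\bar t^j$, both zero at time $j=0$. Write

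$$u^j=a\cosh\bar t^j-w,\qquad\sigma^j=a\sinh\bar t^j.$$

Let $\tilde u^j,\tilde\sigma^j$ approximate these within $O(2^{-\beta})$ in each coordinate, by a fixed coordinatewise rule. Similarly let $c_i$ be a number between $a\cosh\bar t_i^j$ and twice that value. Let $\tilde C$ be the matrix defined by the rounded generators. For $0\le j<T$ the step is

$$r^j=\tilde\sigma^j-\tilde C\tilde u^j,\qquad t^{j+1}=t^j-\eta r^j.$$

For $\beta$ large enough, $\Phi(\bar t^j)\le2R$ implies

$$\|r^j-(\sigma^j-Cu^j)\|\le\xi.\tag{5}$$

Call the time interval $[j-2^l,j]$ *aligned* if $2^l$ divides $j$. At time $j\ge1$, coordinate $i$ is *refreshed*, meaning $\bar t_i^j=t_i^j$, if either of the following holds.

- **(R1)** The net change of $t_i$ over some aligned interval ending at $j$ has absolute value at least $\theta$.
- **(R2)** The time since its last refresh, or since time 0 if there was none, is at least $1/(8\eta c_i)$.

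Otherwise $\bar t_i$ is unchanged.

**Lemma 4.** The iteration makes $\tilde O(N)$ refreshes, and $\Phi(t^j)\le R$ throughout. The increments $\Delta$ of $t$ over all aligned intervals satisfy $\sum\|\Delta\|^2\le12\lambda^2N$. Every vector within Euclidean distance $\xi$ of

$$u^*=\frac{15}{16T}\sum_{j<T}u^j$$

is 1-good.

**Proof.** The interval from the last refresh of $i$ to the present is a union of at most $2(1+\log_2T)$ aligned intervals, none of which triggered (R1). Hence $\|t^j-\bar t^j\|_\infty\le\frac12$ at all times.

*The potential.* Let $J\le T$ and assume $\Phi(t^j)\le R$ for $j<J$. For these $j$ we have $\Phi(\bar t^j)\le2R$, $\|u^j\|\le3R$ and $\|r^j\|\le6R$.

Fix $i$ and cut $[0,J]$ at its refresh times. On a piece $[j_0,j_1]$ the change $\delta$ of $t_i$ satisfies $|\delta|\le\frac12+6R\eta\le1$. Rule (R2) gives

$$\eta(j_1-j_0)\,a\cosh t_i^{j_0}\le\tfrac18+\eta R\le\tfrac14.$$

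For $|\delta|\le1$ we have $\cosh(t+\delta)-\cosh t\le\delta\sinh t+\delta^2\cosh t$. By Cauchy–Schwarz, the increase of $a\cosh t_i$ on the piece is therefore at most

$$\eta\sum_{j_0\le j<j_1}\big(-\sigma_i^jr_i^j+\tfrac14(r_i^j)^2\big).\tag{6}$$

On the other hand, $g(u^j)=a^2N+\|\sigma^j\|^2-\|Cu^j\|^2$. By (5), $\|\sigma^j-r^j\|^2\le\|Cu^j\|^2+7R\xi$. Since $a^2N+7R\xi\le N/3$,

$$g(u^j)\le N/3+2(\sigma^j)^Tr^j-\|r^j\|^2.$$

Sum (6) over all pieces and coordinates, and substitute this inequality:

$$2\big(\Phi(t^J)-\Phi(0)\big)+\eta\sum_{j<J}\big(g(u^j)+\tfrac12\|r^j\|^2\big)\le\eta JN/3.\tag{7}$$

By (2), $g(u^j)\ge2\Phi(\bar t^j)-2N$. Hence

$$2\Phi(t^J)+\eta\sum_{j<J}\big(2\Phi(\bar t^j)+\tfrac12\|r^j\|^2\big)\le3\lambda N.\tag{8}$$

In particular $\Phi(t^J)\le R$. By induction, (7) and (8) hold for all $J\le T$.

*The number of refreshes.* Cauchy–Schwarz and (8) give

$$\sum\|\Delta\|^2\le\sum_{2^l\le T}2^l\eta^2\sum_{j<T}\|r^j\|^2\le12\lambda^2N.$$

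So (R1) causes at most $12\lambda^2N/\theta^2$ refreshes. A refresh caused by (R2) ends a piece on which $\eta\sum_ja\cosh\bar t_i^j\ge\frac1{16}$. By (8) there are at most $24\lambda N$ of these.

*The output.* Let $\bar u$ be the mean of the $u^j$. Since $\Phi(t^T)\ge\Phi(0)$, inequality (7) and convexity give $g(\bar u)\le N/3$. Therefore

$$g(u^*)\le\tfrac{15}{16}g(\bar u)+\tfrac1{16}g(0)\le\tfrac7{16}N.$$

By (5), $x(u^j)$ is within $\xi$ of $a\exp(\bar t^j)-r^j$, and $y(u^j)$ is within $\xi$ of $a\exp(-\bar t^j)+r^j$. The mean of the $r^j$ is $-t^T/\lambda$, where $t^T$ is the last iterate. From $\Phi(t^T)\le R$ we get

$$\|t^T\|_\infty/\lambda+\xi\le\ln(4R)/\lambda+\xi\le\tfrac1{32}.$$

Let $m_i^\pm$ be the mean of $a\exp(\pm\bar t_i^j)$. Then $m_i^+m_i^-\ge a^2$ by Cauchy–Schwarz. As $x(u^*)=\frac{15}{16}x(\bar u)+\frac1{16}w$, and likewise for $y$,

$$x_i(u^*)\ge\tfrac{15}{16}m_i^++\tfrac1{32},\qquad y_i(u^*)\ge\tfrac{15}{16}m_i^-+\tfrac1{32}.$$

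Moving $u^*$ by at most $\xi$ moves $x$ and $y$ by at most $2\xi\le\frac1{32}$. They stay positive, with products at least $(15a/16)^2>\frac14$. Since $\|x(u^*)\|,\|y(u^*)\|\le7R$, the gap grows by at most $29R\xi<\frac1{16}$. It stays below $N/2$. ∎

### 1.5. Changing the frame in nested form

We first deal with the nonlinear part of (3). The recursion is of the kind used to invert semiseparable matrices [6, 22].

**Lemma 5.** Take a nested form and a diagonal $\Theta$ such that every $I+\Theta X_\nu$ is invertible. Working upward, and dropping the subscript $\nu$, put

$$\hat Z=Z_1\oplus Z_2\oplus\Theta_{S_\nu},\qquad J=(I+K\hat Z)^{-1},$$

$$K'=JK,\qquad U'=JU,\qquad V'=V(I-\hat ZJK),\qquad Z=V\hat ZU'.$$

Then $K',U',V'$ are the generators of a form with $X_\nu'=X_\nu(I+\Theta X_\nu)^{-1}$. If $\Theta$, the old generators and all $(I+\Theta X_\nu)^{-1}$ have norm at most $\kappa\ge2$, then all the displayed matrices have norm $\kappa^{O(h)}$.

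**Proof.** We prove by induction that, in addition,

$$\mathcal U'=(I+X\Theta)^{-1}\mathcal U,\qquad\mathcal V'=\mathcal V(I+\Theta X)^{-1},\qquad Z=\mathcal V(I+\Theta X)^{-1}\Theta\,\mathcal U.$$

If the four identities hold at the children, they hold for the matrices with hats. Then (4) gives

$$(I+X\Theta)\hat{\mathcal U}'=\hat{\mathcal U}(I+K\hat Z),\qquad\hat{\mathcal V}'(I+\Theta X)=(I+\hat ZK)\hat{\mathcal V}.$$

The first equation shows that $I-K\hat{\mathcal V}(I+\Theta X)^{-1}\Theta\hat{\mathcal U}$ is an inverse of $I+K\hat Z$. So $J$ exists, and $(I+\hat ZK)^{-1}=I-\hat ZJK$. The two equations now give the identities for $\mathcal U'$, $\mathcal V'$ and $Z$. Finally,

$$X(I+\Theta X)^{-1}-\hat X(I+\Theta\hat X)^{-1}=(I+X\Theta)^{-1}(X-\hat X)(I+\Theta\hat X)^{-1}=\hat{\mathcal U}'JK\hat{\mathcal V}'.$$

The norm bounds follow from the closed expressions for $Z$ and $J$, because $\mathcal U,\mathcal V,\hat{\mathcal U},\hat{\mathcal V}$ have norm at most $\kappa^h$. ∎

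The new generators may be large even when the matrices they represent are contractions. Truncating them would then destroy the frame. The next lemma removes this difficulty, with no assumption on the ranks of $\mathcal U_\nu$ and $\mathcal V_\nu$.

**Lemma 6.** Suppose all generators have norm at most $\Lambda\ge3$ and all $\|X_\nu\|\le1$. Put $\delta=\Lambda^{-2h-2}$ and define

$$\Gamma_\nu=U_\nu^T(\Gamma_1\oplus\Gamma_2\oplus I)U_\nu+\delta^2I,\qquad\Omega_\nu=V_\nu(\Omega_1\oplus\Omega_2\oplus I)V_\nu^T+\delta^2I.$$

Choose square matrices $G_\nu,H_\nu$ with

$$\tfrac23\Gamma_\nu\preceq G_\nu^TG_\nu\preceq2\Gamma_\nu,\qquad\tfrac23\Omega_\nu\preceq H_\nu H_\nu^T\preceq2\Omega_\nu.$$

Put $\hat G=G_1\oplus G_2\oplus I$ and $\hat H=H_1\oplus H_2\oplus I$. Then $\hat GK\hat H$, $\hat GUG^{-1}$ and $H^{-1}V\hat H$ generate a balanced form with the same matrices $X_\nu$.

**Proof.** By induction, $\mathcal U$ becomes $\mathcal UG^{-1}$ and $\mathcal V$ becomes $H^{-1}\mathcal V$. So each term $\hat{\mathcal U}K\hat{\mathcal V}$ is unchanged.

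We have $U^T\hat G^T\hat GU\preceq2\Gamma\preceq3G^TG$. Thus the new $U$ has norm at most $\sqrt3$, and similarly for the new $V$.

Induction also gives $\|\Gamma-\mathcal U^T\mathcal U\|\le\delta^2\Lambda^{2h}$. Hence every matrix $Y$ satisfies

$$\|\hat GY\|\le\sqrt2\,\big(\|\hat{\mathcal U}Y\|+\delta\Lambda^h\|Y\|\big),$$

and the analogous bound holds for $\|Y\hat H\|$. Since $\|\hat{\mathcal U}K\hat{\mathcal V}\|=\|X-\hat X\|\le2$,

$$\|\hat GK\hat H\|\le2\,(2+3\delta\Lambda^{2h+1})\le6.\qquad∎$$

**Lemma 7.** Take a nested form of $X$ and diagonal matrices $\Theta,D_0,D_1,D_2$. Suppose the generators, the four diagonal matrices and all $(I+\Theta X_\nu)^{-1}$ have norm at most $\kappa\ge N$. Suppose also that

$$\|D_0+D_1X_\nu(I+\Theta X_\nu)^{-1}D_2\|\le1\quad\text{for all }\nu.$$

From these data to $\ell+O(h^3\log\kappa)$ bits, a balanced form of $D_0+D_1X(I+\Theta X)^{-1}D_2$ can be computed to $\ell$ bits in $\tilde O(W(\ell+\log\kappa))$ bit operations.

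**Proof.** Apply Lemma 5. Then, at each node, multiply the $S_\nu$-rows of $K'$ and $U'$ by $D_1$, multiply the $S_\nu$-columns of $K'$ and $V'$ by $D_2$, and add $D_0$ to the $S_\nu\times S_\nu$ block of $K'$. By (4) this replaces each $X_\nu'$ by $D_0+D_1X_\nu'D_2$.

Now apply Lemma 6 with $\Lambda=\kappa^{O(h)}$. For $G_\nu^{-1}$ and $H_\nu^{-T}$ take the dyadic matrices that Lemma 10(a) produces from $\Gamma_\nu$ and $\Omega_\nu$ with tolerance $\frac12$. These are treated as exact, so they define an exact balanced form.

The computation has depth $O(h)$. All matrices in it, and the inverses of $\Gamma_\nu$ and $\Omega_\nu$, have norm $\kappa^{O(h^2)}$. There are $O(1)$ matrix operations of order $O(f_\nu)$ at node $\nu$. Lemma 10 and $\sum f_\nu^\omega\le W$ complete the proof. ∎

### 1.6. Improving the complexity of the local problem

Writing out $t^j$ at every step would cost about $N^2$ operations. We compute only what the refresh rules require.

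**Lemma 8.** Let a frame be known to $\beta$ bits, and let $0<\delta<\frac12$. With probability at least $1-\delta$, in $W\cdot(\log(N/\delta))^{O(1)}$ bit operations we find a vector such that every vector within $2^{-\beta}$ of it in the maximum norm is 1-good.

**Proof.** We simulate the iteration of Section 1.4 exactly. In this proof all matrices come from the rounded generators, and $\tilde O$ also hides powers of $\log(1/\delta)$. Products of generators have $O(h)$ factors, so all numbers have $\tilde O(1)$ bits over a common denominator. Hyperbolic functions are needed only at arguments of size $O(\log N)$, and are evaluated by their series.

*Preparation.* By (4),

$$\tilde C=\sum_\nu\mathcal A_\nu\hat{\mathcal V}_\nu,\qquad\mathcal A_\nu=\hat{\mathcal U}_\nu K_\nu,$$

where term $\nu$ is supported on $I_\nu\times I_\nu$. Compute $\mathcal A_\nu$ explicitly, by starting from $K_\nu$ and multiplying by the generators $U$ down the subtree. At a descendant $\nu'$ we multiply a matrix of dimensions $O(f_{\nu'})$ by one with $O(F)$ columns, at cost $\tilde O(Ff_{\nu'}^{\omega-1})$. Compute $\hat{\mathcal V}_\nu$ in the same way. A node has fewer than $h$ ancestors, so the total cost is $\tilde O(W)$.

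Form a search tree of nonempty index sets. The children of $I_\nu$ are $I_1,I_2,S_\nu$, and each $S_\nu$ is halved repeatedly down to singletons. This tree has depth $O(\log N)$. Any set $Y$ of the tree and any $I_\nu$ are nested or disjoint.

Draw a new matrix $\Pi$ of independent random signs, with $\rho=O(\log(N/\delta))$ rows and $N$ columns. Let $\Pi_Y$ be $\Pi$ with the columns outside $Y$ set to zero. Compute $\Pi_Y\mathcal A_\nu$ for all $Y\subseteq I_\nu$. Each index belongs to $\tilde O(1)$ such pairs, so this costs $\tilde O(NF)$.

*Updates and queries.* Maintain the vectors

$$z_\nu=\hat{\mathcal V}_\nu\tilde u,\qquad\phi_Y=\Pi_Y\tilde\sigma-\sum_{I_\nu\subsetneq Y}(\Pi_{I_\nu}\mathcal A_\nu)z_\nu.$$

A refresh of $i$ changes $z_\nu$ only if $i\in I_\nu$, and changes $\phi_Y$ only if $i\in Y$. It therefore costs $\tilde O(F)$. For each of these vectors keep a list of its changes, recording the time, the new value and the sum of its values over all earlier steps. Its sum up to any past time is then found by binary search.

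We have

$$\Pi_Yr^j=\phi_Y^j-\sum_{I_\nu\supseteq Y}(\Pi_Y\mathcal A_\nu)z_\nu^j,$$

and the sum has at most $h$ terms. So $\Pi_Yt^j=-\eta\sum_{l<j}\Pi_Yr^l$ can be computed at cost $\tilde O(F)$ for any $j$ up to the present. When $Y=\{i\}$ this gives $t_i^j$ exactly.

*Finding the refreshes.* The deadlines of (R2) are kept in a priority queue. For (R1), let $\Delta$ be the increment of $t$ over an aligned interval that has just ended. Starting at the root, open a set $Y$ if $\|\Pi_Y\Delta\|^2\ge\rho\theta^2/2$, and examine the children of every opened set. At a singleton test (R1) exactly.

The iteration of Section 1.4 is deterministic given its input, so its increments do not depend on $\Pi$. For a fixed vector $d$,

$$\tfrac12\rho\|d\|^2\le\|\Pi d\|^2\le2\rho\|d\|^2$$

except with probability $2e^{-\Omega(\rho)}$ [1]. With probability $1-\delta$ this holds for the restrictions of all these increments to all sets $Y$, as there are $N^{O(1)}$ of them.

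On that event the search reaches every $i$ with $|\Delta_i|\ge\theta$. By induction on time, the simulation agrees with the iteration. At most $4\|\Delta\|^2/\theta^2$ sets are opened on each level. There are at most $2T$ aligned intervals, so by Lemma 4 there are $\tilde O(N)$ queries and refreshes in all. They cost $\tilde O(NF)$.

Finally, accumulate $\sum_j\tilde u_i^j$ at the refreshes of $i$ and at time $T$. This gives $u^*$ within $O(2^{-\beta})$ in each coordinate, and Lemma 4 applies. ∎

### 1.7. Finding an exact optimum

We use two standard facts [8]. If $M$ is monotone and (1) has a feasible pair, then it has a solution. A feasible quadratic program that is bounded below attains its minimum.

If (1) has a solution then it has a basic one. Indeed, the feasible pairs that vanish wherever the solution vanishes form a face consisting of solutions, and this face has a vertex.

Let $Q=2^\ell\ge16$ bound $N$ and the absolute values of all minors of $[M\ q]$. Some $\ell=O(L)$ has this property. By Cramer's rule, the coordinates of a basic solution of $y-Mx=q$ have numerators and a common denominator of absolute value at most $Q$. The entries of the inverse of a basis are also at most $Q$ in absolute value.

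As in [16], we recover the optimum by continued fractions. To single out one optimum we perturb $q$ at random, in the spirit of the isolation lemma [23]. To obtain a starting point we add an artificial index, as in [17].

Choose $\pi$ uniformly from $\{Q^9+1,\dots,2Q^9\}^N$, and put

$$\epsilon=Q^{-15},\qquad z=Q^6\mathbf 1-Q^3M\mathbf 1-q-\epsilon\pi\ \ge0,$$

$$M^+=\begin{bmatrix}M&z\\-z^T&0\end{bmatrix},\qquad q^+=\begin{bmatrix}q+\epsilon\pi\\Q^9+Q^3z^T\mathbf 1\end{bmatrix}.$$

The matrix $M^+$ is monotone. The pair $x^0=(Q^3\mathbf 1,1)$, $y^0=(Q^6\mathbf 1,Q^9)$ is feasible for $(M^+,q^+)$, and all its products equal $Q^9$.

**Lemma 9.** Suppose (1) has a solution. With probability at least $31/32$ it has a basic solution $x^\circ$ with the following property. In every feasible pair $(x,y)$ of $(M^+,q^+)$ with gap at most $Q^{-18}$, we have $|x_i-x_i^\circ|\le3Q^{-3}$ for $i\le N$.

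**Proof.** For a monotone matrix, let $(x,y)$ be feasible with constant term $q_1$, and let $(x',y')$ be a solution with constant term $q_2$. Then

$$(x-x')^T(q_1-q_2)\le(x-x')^T(y-y')\le x^Ty.\tag{9}$$

For each integer vector $\pi'\in[Q^9,3Q^9]^N$, the problem $(M,q+\epsilon\pi')$ is feasible. Fix a basic solution $x^{\pi'}$ of it. If $x^*$ is a basic solution of (1), then (9) gives $\pi'^Tx^{\pi'}\le\pi'^Tx^*$. So $\|x^{\pi'}\|_1\le3NQ\le Q^3$. Since $z\ge0$, the vector $(x^{\pi'},0)$ solves the problem obtained from $(M^+,q^+)$ by replacing the first block of $q^+$ with $q+\epsilon\pi'$.

Let $(x,y)$ be as in the statement, and let $e_i$ be a unit vector. Applying (9) with $\pi'=\pi\pm e_i$ gives

$$x_i^{\pi+e_i}-Q^{-3}\le x_i\le x_i^{\pi-e_i}+Q^{-3}.$$

In the same way $x_i^{\pi+e_i}\le x_i^\pi\le x_i^{\pi-e_i}$. Hence

$$|x_i-x_i^\pi|\le\delta_i+Q^{-3},\qquad\text{where }\delta_i=x_i^{\pi-e_i}-x_i^{\pi+e_i}\ge0.$$

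With the other coordinates of $\pi$ fixed, the sum of $\delta_i$ over the $Q^9$ values of $\pi_i$ telescopes to at most $2Q^3$. So the expectation of $\sum_i\delta_i$ is at most $2Q^{-5}$. By Markov's inequality, all $\delta_i\le Q^{-3}$ except with probability $2Q^{-2}<1/32$.

Let $(x^\circ,y^\circ)$ be the solution of $y-Mx=q$ determined by the basis of $x^\pi$. Each of its coordinates differs from the perturbed one by at most $NQ\cdot2Q^9\epsilon\le Q^{-3}$. Its nonzero coordinates have absolute value at least $1/Q$. It is therefore nonnegative, and it vanishes wherever the perturbed solution does. So it solves (1). ∎

**Proof of Theorem 1.** Put the artificial index in the root of the dissection. This changes $W$ by a constant factor.

*The first frame.* The matrix $M^+$ has a nested form with

$$X_\nu=M^+[I_\nu,I_\nu],\qquad\mathcal U_\nu=M^+[I_\nu,\partial_\nu],\qquad\mathcal V_\nu=M^+[\partial_\nu,I_\nu].$$

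Indeed, no edge joins the sets $I_1,I_2$ of two children. For a child $c$, each column of $M^+[I_c,S_\nu\cup\partial_\nu]$ is zero or a column of $\mathcal U_c$, and similarly for rows. So the generators consist of 0–1 selection matrices and submatrices of $M^+$.

Let $D=\mathrm{diag}(x^0)^{-1}$ and $E=\mathrm{diag}(y^0)^{-1}$. For $X=X_\nu$ put $G=(D+EX)/2$ and $H=(D-EX)/2$. Since $X$ is monotone,

$$\|Gd\|^2-\|Hd\|^2=Q^{-9}d^TXd\ge0.$$

As $G+H=D$, it follows that $\|G^{-1}\|\le2\|D^{-1}\|$ and that

$$HG^{-1}=I-2EX(I+D^{-1}EX)^{-1}D^{-1}$$

has norm at most 1. Lemma 7, with $\kappa=Q^{O(1)}$, computes a balanced form of the matrix $C=HG^{-1}$ at the root.

In the frame $(C,\mathbf 1)$ we have $x(Gd)=D(x^0+d)$ and $y(Gd)=E(y^0+M^+d)$. So a $k$-good vector $u$ gives a feasible pair $(D^{-1}x(u),E^{-1}y(u))$ with gap at most $2(N+1)Q^94^{-k}$.

*One trial.* Run ADVANCE$(k)$ for the least power of two $k\ge15\ell$. The gap is then at most $Q^{-18}$. Compute $D^{-1}x(u)$ within $Q^{-3}$.

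If (1) has a solution, then by Lemmas 3 and 9, with probability at least $15/16$ we now know each $x_i^\circ$ within $4Q^{-3}<1/(2Q^2)$. It is the only fraction with denominator at most $Q$ that is this close, and continued fractions find it in $\tilde O(\ell)$ bit operations [24].

Form the common denominator, rejecting if it exceeds $Q$, and test (1) exactly. The matrix $M$ has $O(NF)$ nonzero entries, so the trial costs $\tilde O(W\ell)$. A trial that exceeds this time bound, or meets an undefined operation, is abandoned.

*Unknown $L$, and programs without an optimum.* By Farkas' lemma, (1) has no solution exactly when the system

$$\zeta\ge0,\qquad M^T\zeta\le0,\qquad q^T\zeta\le-1$$

is feasible. This system is a program of our form with zero objective. Each nonzero minor of its matrix is, up to sign, a product of at most two minors of $[M\ q]$, so its parameter is $O(L)$. It has two copies of each index and one extra index. Placing the copies in the original node and the extra index at the root gives a dissection with parameter $O(W)$.

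Start with $\ell$ of the order of $\log N$ plus the largest bit length of an entry. Run one trial on each of the two problems, and double $\ell$ until a trial is accepted. Accepted answers have been verified exactly. Once $\ell$ exceeds a constant multiple of $L$, each round succeeds with probability at least $15/16$. The expected cost is therefore $\tilde O(WL)$.

If there is no optimum, repeat the algorithm with $B=0$ and $p=0$. This decides whether the constraints are feasible, and so distinguishes an unbounded program from an infeasible one. ∎

### 1.8. Precision of arithmetic operations

It remains to justify the matrix arithmetic. The argument follows the analysis of recursive inversion in [9].

**Lemma 10.** Let all matrices have dimensions at most $f$, and let $\Lambda\ge2f$.

(a) Let $S$ be symmetric with eigenvalues in $[1/\Lambda,\Lambda]$, and let $\ell\ge1$. From $S$ to $O(\ell+\log\Lambda)$ bits we can compute a square dyadic matrix $Y$ with $\|Y^TSY-I\|\le2^{-\ell}$, in $\tilde O(f^\omega(\ell+\log\Lambda))$ bit operations.

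(b) Consider a computation of depth $d$ whose steps are matrix sums, products, inverses, rearrangements of blocks, and square roots of numbers that are at least $1/\Lambda$. Suppose every exact input and intermediate result has norm at most $\Lambda$. Then inputs to $\ell+O(d\log\Lambda)$ bits give outputs to $\ell$ bits. A step of order $f'$ costs $\tilde O(f'^{\,\omega}(\ell+d\log\Lambda))$ bit operations.

**Proof.** (a) Replace $S$ by a symmetric approximation, treated as exact. Pad it with an identity block so that its order is a power of two. Order one requires a scalar square root.

Otherwise split $S$ into four equal blocks, and let $\epsilon=2^{-\ell}\Lambda^{-c}$ for a large constant $c$. Recursively find $Y_1$ for $S_{11}$ with tolerance $\epsilon$. Then $\|Y_1Y_1^T-S_{11}^{-1}\|\le\epsilon\Lambda$. This gives approximations $\tilde J$ and $\tilde Z$, the latter symmetric, to

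$$J=S_{11}^{-1}S_{12},\qquad Z=S_{22}-S_{21}J,$$

with error $\epsilon\Lambda^{O(1)}$. The eigenvalues of $S_{11}$ and $Z$ lie in $[1/\Lambda,\Lambda]$, so those of $\tilde Z$ lie in $[1/(2\Lambda),2\Lambda]$.

Treat $\tilde Z$ as exact, and recursively find $Y_2$ for it with tolerance $\epsilon$. Return a rounding of

$$Y=\begin{bmatrix}Y_1&-\tilde JY_2\\0&Y_2\end{bmatrix}.$$

Block multiplication gives $\|Y^TSY-I\|\le\epsilon\Lambda^{O(1)}\le2^{-\ell}$.

At depth $j$ of the recursion there are $2^j$ calls of order $O(f/2^j)$, using $O(\ell+(j+1)\log(2^j\Lambda))$ bits. Summing over $j$ gives the stated cost.

(b) Treat the computed operands of each step as exact, and round the result. To invert $X$, apply (a) to $X^TX$ and form $YY^TX^T$. If $\|\tilde X-X\|\le1/(2\Lambda)$, then

$$\|\tilde X^{-1}-X^{-1}\|\le2\Lambda^2\|\tilde X-X\|.$$

The other steps, and conversions between entrywise and spectral error, also multiply errors by at most $\Lambda^{O(1)}$. So each level loses $O(\log\Lambda)$ bits. ∎

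## 2. Multicommodity Flows

### 2.1. Introduction

Take a connected directed network with $v$ vertices, $e$ edges and incidence matrix $A_0$. There are $s$ commodities, with integer demand vectors $d_i$ and cost vectors $p_i$. They share an integer capacity vector $c$. The problem is

$$\min\sum_{i=1}^sp_i^Tx_i\qquad\text{s.t. }A_0x_i=d_i,\quad\sum_{i=1}^sx_i\le c,\quad x_i\ge0.$$

Here let $L=\log(2+d_{\max})+\log(2+U)+\log(se)$. The number $d_{\max}$ is the largest absolute value of a minor of the constraint matrix, and $U$ bounds the absolute values of the capacities, demands and costs.

The bound of [16] is $O(s^{3.5}v^{2.5}eL)$ operations on $O(L)$-bit numbers. For polynomially bounded data and inverse polynomial error, van den Brand and Zhang [5] need $\tilde O(s^{2.5}\sqrt e\,v^{\omega-1/2})$ time, with $\omega\approx2.37$. For planar networks, [10] needs $\tilde O(s^{2.5}e^{1.5})$ operations per bit of accuracy.

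**Theorem 2.** Given a tree decomposition of the network with width $\tau\ge1$ and $O(v)$ bags, the problem can be solved exactly, or found infeasible, in $\tilde O(s^\omega\tau^{\omega-1}eL)$ expected bit operations. In particular, $\tilde O(s^\omega v^{\omega-1}eL)$ expected bit operations suffice for every network. For planar networks $\tilde O(s^\omega e^{1.5}L)$ suffice.

For every network this improves on [16] in the powers of $s$ and $v$, and it removes the cost of $O(L)$-bit arithmetic. The planar bound lowers the power of $s$ in [10]. On dense networks of large treewidth, [5] retains the better dependence on $v$ and $e$ at inverse polynomial error.

### 2.2. Dissecting the flow problem

**Proof of Theorem 2.** Write each conservation equation as two inequalities. Every nonzero minor of the resulting $M$ is, up to sign, a product of at most two minors of the constraint matrix. So the parameter of Part 1 is $O(L)$.

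Group the indices of $M$ as follows. A vertex owns its $2s$ conservation multipliers. An edge owns its $s$ flow variables and its capacity multiplier. A nonzero entry of $M$ either lies within the group of an edge or joins that group to the group of an endpoint.

Thus the groups are the vertices of the network with each edge subdivided once. That graph has $O(e)$ vertices, and it is planar if the network is. Adding one bag of size three for each edge extends the given tree decomposition to it, with width $\max(\tau,2)$.

By the Appendix, the subdivided network has a dissection with $W=\tilde O(e\tau^{\omega-1})$. In the planar case, $\frac23$-balanced separators of size $O(\sqrt k)$ can be found in linear time [21], so it has a dissection with $W=\tilde O(e^{1.5})$.

Replacing each vertex by its group multiplies every $f_\nu$ by at most $2s$, and so multiplies $W$ by at most $(2s)^\omega$. Theorem 1 gives the bounds. ∎

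## 3. Conclusions

Given a tree decomposition, a convex quadratic program can be solved exactly, up to logarithmic factors, for the price of $N\tau^{\omega-1}$ operations on $O(L)$-bit numbers. This is the operation count of a single block elimination. Two questions remain open here. The algorithm is randomized, both in finding the refreshes and in isolating an optimum. Also, for separators of size $N^\alpha$ our bound matches the $N^{\alpha\omega}$ of nested dissection only when $\alpha\ge1/(\omega-1)$, so a gap remains for planar programs.

## Appendix

### Constructing the dissections

We prove the Corollary by bounding $W$.

*Tree decompositions.* In any induced subgraph, deleting a suitable bag leaves components with at most half of the vertices each. These can be grouped into two sides with at most two thirds each. Take the deleted vertices as $S_\nu$ and recurse on the nonempty sides. Stop, with $S_\nu=I_\nu$, when $|I_\nu|\le\tau+1$. Working with the restricted decompositions, each level takes $\tilde O(N\tau)$ time.

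There are $h=O(\log N)$ levels, each with at most $N/\tau$ internal nodes. The set $\partial_\nu$ lies in the sets of the ancestors of $\nu$, so $f_\nu=O(h\tau)$. Hence $W=\tilde O(N\tau^{\omega-1})$.

*Separators.* We bisect a region and its boundary simultaneously, as in [3]. Order a $k$-vertex subgraph recursively as first side, separator, second side. The edges crossing any position of this order are covered by the separators along one path of the recursion. These have $O(k^\alpha)$ vertices in total.

At node $\nu$, order $I_\nu\cup\partial_\nu$ in this way, and slide a window of half its length around the order cyclically. The number of vertices of $\partial_\nu$ in the window changes by at most one per move. So some window contains half of $\partial_\nu$ and half of $I_\nu$, up to additive constants. Let $Z$ be the union of the covers at its two ends, and put $S_\nu=Z\cap I_\nu$. The children are the nonempty parts of $I_\nu\setminus Z$ inside and outside the window.

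Put $n_j=N/2^j$. At depth $j$ we have $|I_\nu|\le n_j+O(1)$. If $|\partial_\nu|\le cn_j^\alpha\le n_j$, then the boundary of a child has at most

$$\tfrac12cn_j^\alpha+O(n_j^\alpha)\le cn_{j+1}^\alpha$$

vertices, for a large constant $c$, since $\alpha<1$. Stop, with $S_\nu=I_\nu$, when $cn_j^\alpha>n_j$; at that point $n_j=O(1)$. The construction takes $\tilde O(N)$ time and gives $f_\nu=O(n_j^\alpha)$ at depth $j$. Therefore

$$W=O\Big(N^\alpha\sum_j2^jn_j^{\alpha(\omega-1)}\Big)=\tilde O(N^{1+\alpha}+N^{\alpha\omega}).\qquad∎$$
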